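\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,bm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cond}[thm]{Condition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cb}{\mathbb{C}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Eu}{\mathbb{E}_{\bm u}}
\newcommand{\1}{\mathbf{1}}
\renewcommand{\Pr}{\mathbb{P}}

\title{A short proof of Stute's representation for smooth, possibly
data-adaptive empirical copula processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kojadinovic extended Stute's almost sure representation to a class of smoothed
empirical copulas that includes the empirical beta copula. We give a short proof
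of his theorem. For a fixed sample, one Taylor expansion bounds the remainder by
the oscillation of the ordinary empirical process at a single scale. The only
results quoted are Bernstein's inequality and the Chung--Smirnov law of the
iterated logarithm. In particular, the representation for the unsmoothed process
is not assumed, and it follows as a special case. The argument also improves the
rate to $n^{-1/4}(\log n)^{1/2}(\log\log n)^{1/4}$ throughout the class.
\end{abstract}

\section{Introduction}

Let $\bm X_1,\bm X_2,\dots$ be independent copies of a random vector in $\R^d$
with continuous marginal distribution functions (d.f.s) $F_1,\dots,F_d$, and
write $\Xc_n=(\bm X_1,\dots,\bm X_n)$. The vectors $\bm U_i$ with components
$U_{ij}=F_j(X_{ij})$ have standard uniform margins, and their common d.f.\ is the
copula $C$ of the observations \cite{Skl59}. If $R_{ij}$ denotes the rank of
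$X_{ij}$ among $X_{1j},\dots,X_{nj}$, the \emph{empirical copula} \cite{Rus76} is
\[
C_n(\bm u)=\frac1n\sum_{i=1}^n\prod_{j=1}^d\1(R_{ij}\le nu_j),
\qquad \bm u\in[0,1]^d,
\]
and the empirical copula process is $\Cb_n=\sqrt n(C_n-C)$.

We work under the two smoothness conditions of Segers \cite{Seg12}. To state them,
put $\varphi(t)=t(1-t)$ and $A_j=\{\bm u\in[0,1]^d:0<u_j<1\}$.

\begin{cond}[First-order derivatives]\label{cond:1}
Each $\dot C_j=\partial C/\partial u_j$, $j\in\{1,\dots,d\}$, is defined and
continuous on $A_j$.
\end{cond}

\begin{cond}[Second-order derivatives]\label{cond:2}
There is a constant $L>0$ such that each
$\ddot C_{ij}=\partial^2C/(\partial u_i\partial u_j)$, $i,j\in\{1,\dots,d\}$, is
defined and continuous on $A_i\cap A_j$ and satisfies there
\[
|\ddot C_{ij}(\bm u)|\le L\min\{1/\varphi(u_i),\,1/\varphi(u_j)\}.
\]
\end{cond}

Set $\dot C_j=0$ outside $A_j$. Denote by $G_n$ the empirical d.f.\ of
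$\bm U_1,\dots,\bm U_n$ and by $G_{n,1},\dots,G_{n,d}$ its margins. With
$D_n=G_n-C$ and $D_{n,j}(t)=G_{n,j}(t)-t$, the linear approximation of $\Cb_n$ is
\[
\tilde\Cb_n(\bm u)=\sqrt n\Big\{D_n(\bm u)-\sum_{j=1}^d\dot C_j(\bm u)D_{n,j}(u_j)\Big\},
\qquad \bm u\in[0,1]^d.
\]
\emph{Stute's representation} \cite{Stu84,Tsu05} is the statement that, almost
surely as $n\to\infty$,
\begin{equation}\label{eq:stute}
\sup_{\bm u\in[0,1]^d}|\Cb_n(\bm u)-\tilde\Cb_n(\bm u)|=O(r_n),
\qquad r_n=n^{-1/4}(\log n)^{1/2}(\log\log n)^{1/4}.
\end{equation}
Under Conditions~\ref{cond:1} and~\ref{cond:2}, this is Proposition~4.2 of
\cite{Seg12}. A version in growing dimension, with a slightly larger logarithmic
factor, is due to B\"ucher and Pakzad \cite{BucPak}.

This note concerns the smoothed estimators of Kojadinovic and Yi \cite{KojYi}. For
each $n$, each $\bm x\in(\R^d)^n$ and each $\bm u\in[0,1]^d$, let
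$\nu_{\bm u}^{\bm x}$ be a probability measure on $[0,1]^d$ that has mean $\bm u$
and depends measurably on $\bm x$. Define
\[
C_n^\nu(\bm u)=\int_{[0,1]^d}C_n(\bm w)\,\dd\nu_{\bm u}^{\Xc_n}(\bm w),
\qquad \Cb_n^\nu=\sqrt n(C_n^\nu-C).
\]
The usual further requirement that the $j$th margin of $\nu_{\bm u}^{\bm x}$
depend on $\bm u$ only through $u_j$ will not be needed. Products of rescaled
binomial laws give the empirical Bernstein copulas \cite{SanSat04} and, when the
number of trials is $n$, the empirical beta copula \cite{SST17}. Kojadinovic
\cite{Koj22} proved an analogue of~\eqref{eq:stute} for $\Cb_n^\nu$. Our purpose
is to derive it by a short and direct argument.

\section{Main result}

The amount of smoothing is restricted as in \cite[Condition~2.1]{Koj22}.

\begin{cond}[Variance condition]\label{cond:var}
For some $\kappa>0$ and $\gamma\in[1,2)$, the bound
\[
\int_{[0,1]^d}(w_j-u_j)^2\,\dd\nu_{\bm u}^{\bm x}(\bm w)\le\kappa n^{-\gamma}\varphi(u_j)
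\]
holds for all $n$, $\bm x$, $\bm u$ and $j$.
\end{cond}

\begin{thm}\label{thm:main}
If Conditions~\ref{cond:1}, \ref{cond:2} and~\ref{cond:var} hold, then, almost surely,
\[
\sup_{\bm u\in[0,1]^d}|\Cb_n^\nu(\bm u)-\tilde\Cb_n(\bm u)|=O(r_n).
\]
\end{thm}

This contains Theorem~2.2 of \cite{Koj22}, which under the same conditions gives
the bound
\[
O(n^{(3-4\gamma)/6})+O(r_n)+O\big(n^{-\gamma/5}(\log n)^{1/2}(\log\log n)^{1/2}\big).
\]
The two bounds agree for $\gamma>5/4$, and ours is smaller for $\gamma\le5/4$. For
the empirical beta copula, where $\kappa=\gamma=1$, it replaces $n^{-1/6}$ by $r_n$.
Taking $\nu_{\bm u}^{\bm x}$ to be the point mass at $\bm u$ gives~\eqref{eq:stute}.

The proof in \cite{Koj22} starts from~\eqref{eq:stute}, which in turn rests on
Kiefer's theorem on the quantile process \cite{Kie70}. It then estimates the
smoothing bias and the effect of smoothing on $\tilde\Cb_n$, each by several
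truncations and an optimization of exponents. The second estimate involves
increments of $\dot C_j$ near the boundary and uses limit theorems for weighted
empirical processes \cite{EinMas88,Mas81}. We instead expand $C$ once, at $\bm u$,
and treat smoothing and ranking together as one displacement of its argument. No
increments of $\tilde\Cb_n$ have to be estimated, and neither~\eqref{eq:stute} nor
the results of \cite{Kie70,EinMas88,Mas81} are needed.

Several ingredients are borrowed. Comparing $C_n$ with $G_n$ at a displaced point,
and controlling the error by an oscillation modulus, is the approach of
\cite{Stu84,Tsu05,Seg12}. There the displacement is given by the empirical
quantiles; we use a truncated form of Bahadur's linear approximation to them
\cite{Bah66}. Lemma~\ref{lem:osc} is known (see \cite{Stu84} and the proof of
Proposition~4.2 in \cite{Seg12}), and we prove it by a grid argument of the kind
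used in \cite{Bah66}. Two devices come from the theory of Bernstein polynomials:
averaging the inequality~\eqref{eq:chain} below \cite{Pop35,ShiMon68}, and using
the concavity of $\varphi$ to bound a Taylor remainder, as in
Lemma~\ref{lem:taylor} (see \cite{DitTot87}). For binomial smoothing, Berghaus and
Segers \cite[Lemma~9]{BerSeg18} had already used a second-order expansion under
Condition~\ref{cond:2} to obtain a uniform bias of order $n^{-1}\log n$.

\section{Proof of Theorem~\ref{thm:main}}

For $n\ge3$, let $a_n=n^{-1/2}(\log\log n)^{1/2}$, so that $r_n^2=a_n\log n$, and let
\[
\omega_n=\sup\big\{|D_n(\bm x)-D_n(\bm y)|:\bm x,\bm y\in[0,1]^d,\
|\bm x-\bm y|_\infty\le a_n\big\}.
\]
We shall show that, almost surely, for all large $n$,
\begin{equation}\label{eq:goal}
\sup_{\bm u\in[0,1]^d}|\Cb_n^\nu(\bm u)-\tilde\Cb_n(\bm u)|
\le(8Ld^2+5d+3)\sqrt n\,\omega_n+\frac{2\kappa Ld^2+d}{\sqrt n}.
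\end{equation}
This suffices, because $\sqrt n\,\omega_n=O(r_n)$ almost surely by
Lemma~\ref{lem:osc} below. We use the elementary inequality
\begin{equation}\label{eq:prod}
\Big|\prod_{j=1}^dp_j-\prod_{j=1}^dq_j\Big|\le\sum_{j=1}^d|p_j-q_j|,
\qquad p_j,q_j\in\{0,1\},
\end{equation}
and its consequence
\begin{equation}\label{eq:lip}
|C(\bm x)-C(\bm y)|\le\Ex|\1(\bm U_1\le\bm x)-\1(\bm U_1\le\bm y)|
\le\sum_{j=1}^d|x_j-y_j|,
\end{equation}
which shows in particular that $|\dot C_j|\le1$.

The Chung--Smirnov law of the iterated logarithm \cite[p.~504]{ShoWel86} states
that, for each $j$, $\limsup_na_n^{-1}\sup_{t\in[0,1]}|D_{n,j}(t)|=2^{-1/2}$
almost surely. Also, almost surely, for each $j$ the values $U_{1j},U_{2j},\dots$
are distinct and lie in $(0,1)$. Fix a realization with these properties, and take
$n$ so large that $\sup_t|D_{n,j}(t)|\le a_n$ for all $j$ and
$d\kappa/n\le a_n^2$. The data stay fixed for the rest of the proof
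of~\eqref{eq:goal}, and we write $a,\omega,D,D_j$ for $a_n,\omega_n,D_n,D_{n,j}$.

\medskip
\emph{The displacement.}
Cutting the segment from $\bm x$ to $\bm y$ into
$\lceil|\bm x-\bm y|_\infty/a\rceil$ equal pieces gives
\begin{equation}\label{eq:chain}
|D(\bm x)-D(\bm y)|\le\omega\,(1+|\bm x-\bm y|_\infty/a),
\qquad \bm x,\bm y\in[0,1]^d.
\end{equation}
Bounds on increments of $D$ apply equally to $D_j(t)=D(1,\dots,1,t,1,\dots,1)$,
which vanishes at $t=0$ and $t=1$. Define $s_j(t)=D_j(t)\,\1(a\le t\le1-a)$. Then,
for all $t\in[0,1]$,
\begin{equation}\label{eq:shift}
|s_j(t)|\le a,\qquad |s_j(t)-D_j(t)|\le\omega,\qquad s_j(t)^2\le4\omega\varphi(t).
\end{equation}
To see this, let $m=\min(t,1-t)\le2\varphi(t)$ and compare $D_j(t)$ with the value
of $D_j$ at the nearer endpoint. If $m<a$, then $s_j(t)=0$ and $|D_j(t)|\le\omega$.
If $m\ge a$, then $s_j(t)=D_j(t)$ is bounded in absolute value both by $a$ and by
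$\omega(1+m/a)\le2\omega m/a$. Multiplying these two bounds gives
$s_j(t)^2\le2\omega m$.

Now fix $\bm u\in[0,1]^d$. Let $\bm W$ have law $\nu_{\bm u}^{\Xc_n}$, let $\Eu$
denote expectation over $\bm W$ alone, and define $\bm V$ by
\[
V_j=W_j-s_j(W_j),\qquad j\in\{1,\dots,d\}.
\]
Only coordinates in $[a,1-a]$ are moved, and by at most $a$, so
$\bm V\in[0,1]^d$. Consider
\begin{align*}
T_1&=C_n(\bm W)-G_n(\bm V),\\
T_2&=D(\bm V)-D(\bm u)-\sum_{j=1}^d\dot C_j(\bm u)\{s_j(W_j)-D_j(u_j)\},\\
T_3&=C(\bm V)-C(\bm u)-\sum_{j=1}^d\dot C_j(\bm u)(V_j-u_j).
\end{align*}
Their sum is
$C_n(\bm W)-C(\bm u)-n^{-1/2}\tilde\Cb_n(\bm u)-\sum_j\dot C_j(\bm u)(W_j-u_j)$.
Since $\Eu\bm W=\bm u$,
\begin{equation}\label{eq:decomp}
\Cb_n^\nu(\bm u)-\tilde\Cb_n(\bm u)=\sqrt n\,\Eu(T_1+T_2+T_3).
\end{equation}

\emph{Term $T_1$.}
As there are no ties, $R_{ij}$ is also the rank of $U_{ij}$ among
$U_{1j},\dots,U_{nj}$. The sets $\{i\le n:R_{ij}\le nW_j\}$ and
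$\{i\le n:U_{ij}\le V_j\}$ are therefore nested, and their sizes are
$\lfloor nW_j\rfloor$ and $nG_{n,j}(V_j)$. By~\eqref{eq:prod},
\[
|T_1|\le\frac dn+\sum_{j=1}^d|G_{n,j}(V_j)-W_j|
=\frac dn+\sum_{j=1}^d|D_j(V_j)-s_j(W_j)|\le\frac dn+2d\omega,
\]
because $D_j(V_j)$ and $s_j(W_j)$ are both within $\omega$ of $D_j(W_j)$.

\medskip
\emph{Term $T_2$.}
By~\eqref{eq:chain} and the first two bounds in~\eqref{eq:shift}, each of
$|D(\bm V)-D(\bm u)|$ and $|s_j(W_j)-D_j(u_j)|$ is at most
$\omega(2+|\bm W-\bm u|_\infty/a)$. Condition~\ref{cond:var} gives
$\Eu|\bm W-\bm u|_\infty\le(d\kappa/n)^{1/2}\le a$. Hence
\[
\Eu|T_2|\le3(d+1)\omega.
\]

\emph{Term $T_3$.}
Since $\varphi$ is concave, $\Eu\varphi(W_j)\le\varphi(u_j)$.
Condition~\ref{cond:var} and the last bound in~\eqref{eq:shift} then give
\[
\Eu(V_j-u_j)^2\le2\,\Eu(W_j-u_j)^2+2\,\Eu s_j(W_j)^2
\le(2\kappa/n+8\omega)\,\varphi(u_j).
\]
In particular, $V_j=u_j$ with probability one if $u_j\in\{0,1\}$. So
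Lemma~\ref{lem:taylor} below applies with $\bm v=\bm V$. The factors
$\varphi(u_j)$ cancel, and
\[
\Eu|T_3|\le Ld^2(2\kappa/n+8\omega).
\]

None of the three bounds depends on $\bm u$, and inserting them
in~\eqref{eq:decomp} yields~\eqref{eq:goal}. It remains to prove the two lemmas.

\begin{lem}\label{lem:taylor}
Assume Conditions~\ref{cond:1} and~\ref{cond:2}. Let $\bm u,\bm v\in[0,1]^d$, put
$J=\{j:0<u_j<1\}$, and suppose that $v_j=u_j$ for $j\notin J$. Then
\[
\Big|C(\bm v)-C(\bm u)-\sum_{j=1}^d\dot C_j(\bm u)(v_j-u_j)\Big|
\le Ld\sum_{j\in J}\frac{(v_j-u_j)^2}{\varphi(u_j)}.
\]
\end{lem}

\begin{proof}
Call the right-hand side $B$, and put $\bm h=\bm v-\bm u$ and
$g(t)=C(\bm u+t\bm h)$. As $\varphi$ is concave and nonnegative on $[0,1]$,
\[
\varphi(u_j+th_j)\ge(1-t)\varphi(u_j)>0,\qquad j\in J,\quad t\in[0,1).
\]
Thus the coordinates in $J$ remain in $(0,1)$ while the others are constant, and
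$g$ is twice continuously differentiable on $[0,1)$. Bounding the minimum in
Condition~\ref{cond:2} by the geometric mean and applying the Cauchy--Schwarz
inequality, we get
\[
|g''(t)|\le L\bigg(\sum_{j\in J}\frac{|h_j|}{\varphi(u_j+th_j)^{1/2}}\bigg)^2
\le\frac{B}{1-t}.
\]
For $\tau\in(0,1)$, Taylor's formula now gives
\[
|g(\tau)-g(0)-\tau g'(0)|\le\int_0^\tau(\tau-t)\frac{B}{1-t}\,\dd t\le B.
\]
Let $\tau\uparrow1$ and use the continuity of $C$.
\end{proof}

\begin{lem}\label{lem:osc}
For any copula $C$, we have $\sqrt n\,\omega_n=O(r_n)$ almost surely.
\end{lem}

\begin{proof}
Bernstein's inequality \cite[Lemma~2.2.9]{vdVWel96} states that the average
$\bar Z$ of $n$ independent centered variables, each bounded in absolute value by
$b$ and with variance at most $\sigma^2$, satisfies
\[
\Pr(|\bar Z|>t)\le2\exp\Big(-\frac{nt^2}{2\sigma^2+2bt/3}\Big),\qquad t>0.
\]
Let $\bm x,\bm y$ be points of the grid $\{0,1/n,\dots,1\}^d$ with
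$|\bm x-\bm y|_\infty\le2a_n$. By~\eqref{eq:lip}, $D_n(\bm x)-D_n(\bm y)$ is such
an average, with $b=2$ and $\sigma^2=2da_n$. Take
$t_n=\{10d(d+1)/n\}^{1/2}r_n$. Since $t_n=o(a_n)$, we have
$2\sigma^2+2bt_n/3\le5da_n$ for large $n$, and then
\[
\Pr\{|D_n(\bm x)-D_n(\bm y)|>t_n\}\le2\exp\{-nt_n^2/(5da_n)\}=2n^{-2d-2}.
\]
There are at most $(n+1)^{2d}$ such pairs. By the Borel--Cantelli lemma, almost
surely, all these increments are at most $t_n$ in absolute value once $n$ is large.

Now let $\bm x,\bm y\in[0,1]^d$ be arbitrary with $|\bm x-\bm y|_\infty\le a_n$.
Round $\bm x$ up to a grid point $\bm x^+$ and $\bm y$ down to a grid point
$\bm y^-$. For large $n$, $|\bm x^+-\bm y^-|_\infty\le a_n+2/n\le2a_n$, so the
monotonicity of $G_n$ and~\eqref{eq:lip} give
\[
D_n(\bm x)-D_n(\bm y)\le D_n(\bm x^+)-D_n(\bm y^-)+2d/n\le t_n+2d/n.
\]
Exchanging $\bm x$ and $\bm y$, we conclude that
$\omega_n\le t_n+2d/n=O(n^{-1/2}r_n)$.
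\end{proof}

\end{document}
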